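\documentclass[journal,romanappendices]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\rad}{\mathrm{rad}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Regret Proof for Risk-Sensitive Reinforcement Learning from Corrupted Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
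\maketitle

\begin{abstract}
Risk-sensitive reinforcement learning with human feedback (RLHF) seeks policies with a good lower tail of returns, using only pairwise comparisons. Ni and Lai showed that their algorithm WSP-CVaR-RLHF has conditional value-at-risk (CVaR) regret of leading order
$\Ot\bigl(\frac d\kappa\sqrt{K/\alpha}+\frac{dC}{\kappa\alpha}\bigr)$
when an adversary flips up to $C$ of $K$ labels. Here $d$ is the feature dimension, $\alpha$ is the risk level, and $\kappa$ is a lower bound on the slope of the preference link. This paper gives a simpler proof of their finite-time theorem, for the same algorithm and under the same assumptions. We evaluate the formula defining CVaR at the planner's threshold minus a margin. The reward error in excess of that margin is bounded by a multiple of the increment of a log-determinant, so its sum telescopes. The proof needs no dual risk envelope, quantile construction, stopped process, or Freedman inequality. It also saves one failure event and a factor of at least $\sqrt2$ in the leading term. The guarantees for clean labels and for unknown transitions follow from the same calculation.
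\end{abstract}

\section{Introduction}

Reinforcement learning with human feedback (RLHF) replaces numerical rewards by human judgments of which of two trajectories is better~\cite{christiano2017}. Some judgments may be falsified. The resulting reward error is especially harmful to a learner that maximizes static conditional value-at-risk (CVaR), the mean of the lowest $\alpha$ fraction of returns, because CVaR can magnify the average error by $1/\alpha$.

Ni and Lai~\cite{ni2026} introduced WSP-CVaR-RLHF for this problem. Their main result~\cite[Theorem~V.4]{ni2026} shows that the leading statistical term of the regret is magnified by only $1/\sqrt\alpha$, while the corruption term is magnified by $1/\alpha$. After a standard confidence bound, their proof turns to the dual form of CVaR. In every episode it builds an optimal lower-tail density from a quantile of the true return, taking care of atoms and measurability. It stops the resulting process when confidence fails, converts conditional means to realized values, and controls the total realized density by Freedman's inequality. Finally, it sums clipped and unclipped episodes separately, the latter by a weighted Cauchy--Schwarz inequality.

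\textbf{Our contribution}: We prove the theorem without constructing the lower tail. CVaR is a supremum over thresholds, so every threshold gives a lower bound on the value of the executed policy. We take the planner's threshold and lower it by a margin $t$. If $D$ is the optimistic return minus the true return, this gives
\begin{equation}
\text{one-episode regret}\le t+\frac1\alpha\E[(D-t)^+].
\label{eq:idea}
\end{equation}
The margin is paid without the factor $1/\alpha$. The excess $(D-t)^+$ lies below both $D^2/(4t)$ and $|D|$. The algorithm's clipping rule makes the relative growth of its design determinant either quadratic or linear in the current uncertainty, so this growth pays for the excess in every episode. A margin of order $1/\sqrt{\alpha K}$ balances the two terms of Eq.~\eqref{eq:idea}.

These two observations, Lemmas~\ref{lem:shift} and~\ref{lem:excess}, replace the envelope construction, the stopping argument, the Freedman bound, and the weighted summation. We keep two standard steps of~\cite{ni2026}, the confidence bound and the conversion of conditional means to realized values. We claim no novelty for these steps and prove both in full. The resulting bound is at most that of~\cite{ni2026} for every choice of the parameters.

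\textbf{Related work:} The closest work is~\cite{ni2026}, which is the source of the model, the algorithm, and the only earlier proof of the theorem that we know. In \textit{static-CVaR reinforcement learning}, Wang, Kallus, and Sun~\cite{wang2023} evaluate the executed policy at the planner's own threshold, which corresponds to $t=0$. They obtain $1/\sqrt\alpha$ dependence for known rewards and unknown transitions through Bernstein bonuses and a density assumption, and Chen~\cite{chen2026} removes that assumption. Our argument concerns reward error and uses no variance estimate. In the \textit{theory of risk measures}, the calculation behind Eq.~\eqref{eq:idea} is the usual proof that lower-tail CVaR is superadditive (see~\cite{rockafellar2000,pflug2000}), and bounding a hinge by a parabola is a classical device in moment problems~\cite{scarf1958}. What we add is the matching of these inequalities with the clipped determinant update. In \textit{corruption-robust bandits}, the weights and their analysis come from He \emph{et al.}~\cite{he2022} and, for preferences, from Di, He, and Gu~\cite{di2025}. The Gaussian mixture and the determinant potential follow Abbasi-Yadkori \emph{et al.}~\cite{abbasi2011}.

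\textbf{Outline:} Sections~\ref{sec:prelim}--\ref{sec:algorithm} recall the setting and algorithm of~\cite{ni2026}. Section~\ref{sec:known} treats known transitions, Section~\ref{sec:unknown} treats unknown transitions, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:known} contains the whole proof of the main theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Episodic Markov Decision Processes}

A learner interacts for $K$ episodes with a Markov decision process that has $S$ states, $A$ actions, horizon $H$, a fixed initial state, and transition kernel $\PP^\star=\{\PP^\star_h(\cdot\mid s,a)\}$. An episode produces a trajectory $\tau=(s_1,a_1,\ldots,s_H,a_H,s_{H+1})$. Policies may be randomized and history dependent. We write $\E_{\PP,\pi}$ for expectation over the trajectory of policy $\pi$ under kernel $\PP$.

\subsection{Static CVaR}

Let $x^+=\max\{x,0\}$ and $\alpha\in(0,1]$. We use CVaR only through its defining formula~\cite{rockafellar2000},
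\begin{equation}
\CVaR_\alpha(X)=\sup_{b\in\R}\Bigl\{b-\frac1\alpha\E[(b-X)^+]\Bigr\}.
\label{eq:cvar}
\end{equation}
If $|X|\le B$, the expression in braces equals $b$ for $b\le-B$ and is nonincreasing for $b\ge B$. The supremum can then be taken over $[-B,B]$, and its value lies in $[-B,B]$.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Rewards and Preferences}

Known stage features $\phi_h(s,a)\in\R^d$ and a fixed reference trajectory $\tau_0$ determine the centered feature
\[
z(\tau)=\sum_{h=1}^H\bigl(\phi_h(s_h,a_h)-\phi_h(s_{0,h},a_{0,h})\bigr).
\]

\begin{assumption}[Linear reward]
\label{ass:model}
The return of $\tau$ relative to $\tau_0$ is $z(\tau)^\top\theta^\star$, where $\theta^\star$ belongs to a known compact convex set $\Theta\subset\R^d$. For a known $B>0$, all $\theta\in\Theta$ and all $\tau$ satisfy $\|\theta\|_2\le B$ and $\|z(\tau)\|_2\le1$.
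\end{assumption}

\begin{assumption}[Link]
\label{ass:link}
The link $\sigma:\R\to[0,1]$ is known, increasing, and differentiable, and $0<\kappa\le\sigma'(z(\tau)^\top\theta)\le1$ for all $\tau$ and all $\theta\in\Theta$.
\end{assumption}

The symmetry of $\sigma$ assumed in~\cite{ni2026} will not be needed.

\subsection{Corrupted Feedback}

In episode $k$, the learner chooses a policy $\pi_k$ from its past observations and obtains a trajectory $\tau_k$ with feature $z_k=z(\tau_k)$. Comparing $\tau_k$ with $\tau_0$ produces a clean label $L_k\in\{0,1\}$. An adversary sees $L_k$ and reports a bit $O_k$ to the learner. On every sample path, $O_k\ne L_k$ in at most $C$ episodes, and the integer $C\ge0$ is known.

Let $\cM_k$ be the full history through episode $k$, including clean labels and the adversary's randomness, and write $\E_k=\E[\,\cdot\mid\cM_{k-1}]$. Each episode uses fresh randomness. That is, given $\cM_{k-1}$, the trajectory $\tau_k$ has the law induced by $(\PP^\star,\pi_k)$, and given $\cM_{k-1}$ and $\tau_k$, the label $L_k$ is Bernoulli with mean $\sigma(z_k^\top\theta^\star)$.

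\subsection{Objective and Regret}

Let $J(\pi)$ be the $\CVaR_\alpha$ of $z(\tau)^\top\theta^\star$ under $(\PP^\star,\pi)$, and set
\[
J^\star=\sup_\pi J(\pi),\qquad
\Regret(K)=\sum_{k=1}^K\bigl[J^\star-J(\pi_k)\bigr].
\]
An augmented-state rule $\rho$ maps a stage, a state, and a real budget to an action. The policy $\pi^{\rho,b,\theta}$ follows $\rho$, starting with budget $b$ and subtracting each centered stage reward under $\theta$. Define the planning objective
\[
F_\PP(\theta,b,\rho)=b-\frac1\alpha\E_{\PP,\pi^{\rho,b,\theta}}\bigl[(b-z(\tau)^\top\theta)^+\bigr].
\]
For fixed $b$ and $\theta$, minimizing the expected shortfall over all policies is a finite-horizon control problem on state-budget pairs. Its terminal cost is the positive part of the budget, so backward induction solves it with some rule $\rho$~\cite{bauerle2011,wang2023}. Exchanging the suprema over $\pi$ and $b$ therefore gives
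\begin{equation}
J^\star=\sup_{b\in[-B,B],\,\rho}F_{\PP^\star}(\theta^\star,b,\rho).
\label{eq:augmented}
\end{equation}

\section{The WSP-CVaR-RLHF Algorithm}
\label{sec:algorithm}

The algorithm of~\cite{ni2026} has parameters $\lambda,\chi>0$ and $\delta_{\rm cs}\in(0,1)$. We use it unchanged.

\subsection{Weights and Confidence Set}

Write $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and define
\[
\Sigma_k=\lambda I_d+\kappa\sum_{i<k}w_iz_iz_i^\top,\qquad
u_k=\|z_k\|_{\Sigma_k^{-1}}.
\]
The weight is $w_k=1$ if $C=0$ or $u_k=0$, and $w_k=\min\{1,\chi/u_k\}$ otherwise. With $\Psi'=\sigma$, the estimate $\widehat\theta_k$ minimizes
\begin{equation}
\frac\lambda2\|\theta\|_2^2+\sum_{i<k}w_i\bigl[\Psi(z_i^\top\theta)-O_iz_i^\top\theta\bigr]
\label{eq:loss}
\end{equation}
over $\Theta$. The confidence set and its radius are
\begin{align*}
\cC_k&=\{\theta\in\Theta:\|\theta-\widehat\theta_k\|_{\Sigma_k}\le\beta_k\},\\
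\beta_k&=\sqrt\lambda B+\chi C+\frac1{\sqrt\kappa}
\sqrt{\log\frac{\det\Sigma_k}{\lambda^d}+2\log\frac1{\delta_{\rm cs}}}.
\end{align*}

\subsection{Optimistic Planning}

With $\PP^\star$ known, the learner computes
\begin{equation}
(\widetilde\theta_k,\widetilde b_k,\rho_k)\in
\argmax_{\theta\in\cC_k,\,b\in[-B,B],\,\rho}F_{\PP^\star}(\theta,b,\rho)
\label{eq:planner}
\end{equation}
and executes $\pi_k=\pi^{\rho_k,\widetilde b_k,\widetilde\theta_k}$. Exact maximization with measurable tie-breaking is a hypothesis of the theorems in~\cite{ni2026}, and we keep it throughout. Define the planned shortfall and the planned value under $\PP^\star$ by
\[
f_k(\tau)=(\widetilde b_k-z(\tau)^\top\widetilde\theta_k)^+,\qquad
\widetilde J_k=\widetilde b_k-\frac1\alpha\E_k[f_k(\tau_k)].
\]
Thus $\widetilde J_k$ is the maximum in Eq.~\eqref{eq:planner}.

\section{Regret Analysis with Known Transitions}
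\label{sec:known}

The analysis has three steps: reward confidence, a shift of the threshold, and a pathwise sum. Appendix~\ref{app:known} gives the proofs.

\begin{lemma}[Reward confidence]
\label{lem:confidence}
The event $\cE=\{\theta^\star\in\cC_k\text{ for all }k\le K\}$ has probability at least $1-\delta_{\rm cs}$.
\end{lemma}

We use the following quantities from~\cite{ni2026}:
\begin{gather*}
G_K=d\log\Bigl(1+\frac{\kappa K}{\lambda d}\Bigr),\qquad
\overline\beta=\max_{k\le K}\beta_k,\\
M_1=\max\Bigl\{2B,\frac{2\overline\beta}{\sqrt\kappa}\Bigr\},\qquad
M_2=\max\Bigl\{2B,\frac{2\overline\beta}{\chi\kappa}\Bigr\}.
\end{gather*}
When $C=0$, we set $M_2=0$ instead, so that one statement also covers clean labels. Our margin in episode $k$ is $t_k=\varepsilon m_k$, where
\[
\varepsilon=\sqrt{\frac{G_K}{\alpha K}},\qquad
m_k=\max\Bigl\{2B,\frac{2\beta_k}{\sqrt\kappa}\Bigr\}\le M_1.
\]
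It is positive, is determined before the episode, and appears only in the analysis. The reward error and its excess over the margin are
\[
D_k=z_k^\top(\widetilde\theta_k-\theta^\star),\qquad Y_k=(D_k-t_k)^+.
\]
Since $\widetilde\theta_k,\theta^\star\in\Theta$, we have $0\le Y_k\le|D_k|\le2B$ whether or not $\cE$ occurs. For this reason no stopping is required.

\begin{lemma}[Shifted threshold]
\label{lem:shift}
In every episode,
\[
\widetilde J_k-J(\pi_k)\le t_k+\frac1\alpha\E_k[Y_k].
\]
\end{lemma}

Lemma~\ref{lem:shift} applies the factor $1/\alpha$ to the excess alone. The next lemma sums the excess without any probabilistic argument.

\begin{lemma}[Pathwise excess sum]
\label{lem:excess}
On $\cE$,
\[
\sum_{k=1}^KY_k\le2G_K\Bigl(\frac{M_1}{4\varepsilon}+M_2\Bigr).
\]
\end{lemma}

For $\delta_m\in(0,1)$, let
\[
\mathsf R(K)=2M_1\sqrt{\frac{KG_K}\alpha}+\frac{4G_KM_2}\alpha+\frac{4B}\alpha\log\frac1{\delta_m}.
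\]

\begin{theorem}[Known-transition regret]
\label{thm:known}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:link} hold, feedback follows Section~\ref{sec:model}, and $\PP^\star$ is known. For all $\lambda,\chi>0$ and $\delta_{\rm cs},\delta_m\in(0,1)$, with probability at least $1-\delta_{\rm cs}-\delta_m$, WSP-CVaR-RLHF has
\[
\Regret(K)\le\min\{2BK,\mathsf R(K)\}.
\]
\end{theorem}

The bound in~\cite[Theorem~V.4]{ni2026} allows an additional failure probability $\delta_q$. It also has $2S_Q$ in place of $K$ under the square root in $\mathsf R(K)$, where
\[
S_Q=K+\sqrt{\frac{2K\log(1/\delta_q)}\alpha}+\frac{2\log(1/\delta_q)}{3\alpha}\ge K.
\]
Theorem~\ref{thm:known} therefore implies that bound. The case $C=0$ implies the clean bound in~\cite[Corollary~V.5]{ni2026} in the same way. The rates stated in both results follow from the next corollary, where $\Ot$ hides logarithmic factors.

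\begin{corollary}[Normalized rate]
\label{cor:rate}
Let $B=O(1)$ and $\lambda=1/B^2$. If $C>0$, let $\chi=\sqrt{G_K}/(C\sqrt\kappa)$. Then
\[
\mathsf R(K)=\Ot\Bigl(\frac d\kappa\sqrt{\frac K\alpha}+\frac{dC}{\kappa\alpha}+\frac B\alpha\Bigr).
\]
\end{corollary}

\begin{remark}[Why no envelope is needed]
Every density $q$ with $0\le q\le1/\alpha$ and $\E[q]=1$ satisfies
\[
\E[qD]=t+\E[q(D-t)]\le t+\frac1\alpha\E[(D-t)^+].
\]
Thus the margin is a Lagrange multiplier for the constraint $\E[q]=1$. The proof in~\cite{ni2026} passes to realized densities and then recovers this constraint approximately by concentration. The margin accounts for it exactly within each episode.
\end{remark}

\section{Extension to Unknown Transition Kernels}
\label{sec:unknown}

Suppose now that $\PP^\star$ is unknown and that transitions are observed without corruption. The proofs for this section are in Appendix~\ref{app:unknown}.

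\subsection{Transition Confidence Sets and Planning}

Let $N_{k,h}(s,a)$ count the visits to $(h,s,a)$ before episode $k$. For $\delta_P\in(0,1)$, put $L_P=S\log2+\log(2HSAK/\delta_P)$ and
\[
\rad_{k,h}(s,a)=\min\Bigl\{2,\sqrt{2L_P/N_{k,h}(s,a)}\Bigr\}.
\]
An unvisited triple has radius $2$ and a uniform empirical row. The set $\cP_k$ consists of the kernels whose every row lies within this radius, in $L_1$ distance, of the empirical row. The second algorithm of~\cite{ni2026} replaces $F_{\PP^\star}$ by $F_\PP$ in Eq.~\eqref{eq:planner} and maximizes over $\PP\in\cP_k$ as well. Denote the selected kernel by $\widetilde\PP_k$. We keep the definitions of $f_k$, $\widetilde J_k$, $t_k$, and $Y_k$.

\subsection{Transition Error}

Only the single function $f_k$ has to be compared under the two kernels. With $(s_{k,h},a_{k,h})$ the state-action pairs of $\tau_k$, let
\[
\Gamma_k=\sum_{h=1}^H\min\{1,\rad_{k,h}(s_{k,h},a_{k,h})\}.
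\]

\begin{lemma}[Approximate optimism]
\label{lem:transition}
If $\theta^\star\in\cC_k$ and $\PP^\star\in\cP_k$, then $J^\star\le\widetilde J_k+\frac{2B}\alpha\E_k[\Gamma_k]$.
\end{lemma}

For $\delta_t\in(0,1)$, the transition term of~\cite{ni2026} is
\[
\mathsf{Tr}(K)=2HSA+4H\sqrt{2L_PSAK}+2H\log\frac1{\delta_t}.
\]

\begin{theorem}[Unknown-transition regret]
\label{thm:unknown}
Keep the hypotheses of Theorem~\ref{thm:known}, except that $\PP^\star$ is unknown and the joint planner is used. With probability at least $1-\delta_{\rm cs}-\delta_m-\delta_P-\delta_t$,
\[
\Regret(K)\le\min\Bigl\{2BK,\ \mathsf R(K)+\frac{2B}\alpha\mathsf{Tr}(K)\Bigr\}.
\]
\end{theorem}

By the comparison following Theorem~\ref{thm:known}, this implies the bound in~\cite[Theorem~VI.3]{ni2026}. The rate stated there follows from Corollary~\ref{cor:rate} and $\mathsf{Tr}(K)=\Ot(HSA+HS\sqrt{AK})$.

\section{Conclusion}
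\label{sec:conclusion}

We have reproved the regret guarantees of Ni and Lai for WSP-CVaR-RLHF directly from the definition of CVaR. Lowering the planner's threshold splits the reward error into a margin, which is not magnified, and an excess, whose sum telescopes. This has removed the lower-tail envelope and its concentration analysis, and has slightly sharpened the finite-time bounds.

\appendices

\section{Proofs for Known Transitions}
\label{app:known}

We quote two classical facts. By Hoeffding's lemma~\cite{hoeffding1963}, a centered variable $\eta$ with values in an interval of length one has $\E e^{s\eta}\le e^{s^2/8}$ for all real $s$. By Ville's inequality~\cite{ville1939}, a nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

\subsection{Proof of Lemma~\ref{lem:confidence}}

\begin{proof}
We follow the standard argument of~\cite{abbasi2011,di2025,ni2026}.

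\emph{Clean noise.} Let $\eta_i=L_i-\sigma(z_i^\top\theta^\star)$ and $Z_k=\sum_{i<k}w_i\eta_iz_i$. Apply Hoeffding's lemma given $\cM_{i-1}$ and $\tau_i$, and use $w_i^2\le w_i$. For each $v\in\R^d$, this shows that
\[
\exp\Bigl(v^\top Z_k-\frac12\sum_{i<k}w_i(v^\top z_i)^2\Bigr)
\]
is a supermartingale for $(\cM_{k-1})_{k\ge1}$ started at $1$. So is its average over $v\sim\mathcal N(0,(\kappa/\lambda)I_d)$, which by completing the square equals
\[
\Bigl(\frac{\lambda^d}{\det\Sigma_k}\Bigr)^{1/2}
\exp\Bigl(\frac\kappa2\|Z_k\|_{\Sigma_k^{-1}}^2\Bigr).
\]
By Ville's inequality, with probability at least $1-\delta_{\rm cs}$, the norm $\|Z_k\|_{\Sigma_k^{-1}}$ is at most the last term of $\beta_k$ for all $k$.

\emph{Estimation error.} Let $g$ be the gradient of the objective in Eq.~\eqref{eq:loss}, and let $e_k=\widehat\theta_k-\theta^\star$. Optimality over the convex set $\Theta$ gives $g(\widehat\theta_k)^\top e_k\le0$. The mean value theorem and $\sigma'\ge\kappa$ then give
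\[
\|e_k\|_{\Sigma_k}^2\le\bigl(g(\widehat\theta_k)-g(\theta^\star)\bigr)^\top e_k\le-g(\theta^\star)^\top e_k.
\]
Hence $\|e_k\|_{\Sigma_k}\le\|g(\theta^\star)\|_{\Sigma_k^{-1}}$, where
\[
g(\theta^\star)=\lambda\theta^\star+\sum_{i<k}w_i(L_i-O_i)z_i-Z_k.
\]
In the $\Sigma_k^{-1}$-norm, the first term is at most $\sqrt\lambda B$. The sum has at most $C$ nonzero terms, each of norm at most $w_iu_i\le\chi$ because $\Sigma_k\succeq\Sigma_i$. Adding the bound on $Z_k$ yields $\|e_k\|_{\Sigma_k}\le\beta_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
Given $\cM_{k-1}$, the number $b=\widetilde b_k-t_k$ is fixed, and
$b-z_k^\top\theta^\star=(\widetilde b_k-z_k^\top\widetilde\theta_k)+(D_k-t_k)$.
Use this $b$ in Eq.~\eqref{eq:cvar}. Since $(x+y)^+\le x^++y^+$,
\begin{align*}
J(\pi_k)&\ge\widetilde b_k-t_k-\frac1\alpha\E_k[f_k(\tau_k)+Y_k]\\
&=\widetilde J_k-t_k-\frac1\alpha\E_k[Y_k].\qedhere
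\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:excess}}

\begin{proof}
\emph{One episode.} On $\cE$, both $\widetilde\theta_k$ and $\theta^\star$ lie in $\cC_k$, so
\[
|D_k|\le\min\{2B,2\beta_ku_k\}\le m_k\min\{1,\sqrt\kappa\,u_k\}.
\]
From $(D_k-2t_k)^2\ge0$ and $t_k=\varepsilon m_k$, we get
\[
Y_k\le\frac{D_k^2}{4t_k}\le\frac{M_1}{4\varepsilon}\min\{1,\kappa u_k^2\}.
\]
If $C>0$, the definition of $M_2$ also gives
\[
Y_k\le|D_k|\le M_2\min\{1,\kappa\chi u_k\}.
\]
The quantity $x_k=\kappa w_ku_k^2$ equals $\kappa u_k^2$ or $\kappa\chi u_k$, and it equals the former if $C=0$. As $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, it follows that
\[
Y_k\le2\Bigl(\frac{M_1}{4\varepsilon}+M_2\Bigr)\log(1+x_k).
\]

\emph{Telescoping.} The rank-one update gives $\det\Sigma_{k+1}=(1+x_k)\det\Sigma_k$, and $\operatorname{tr}\Sigma_{K+1}\le\lambda d+\kappa K$. By the arithmetic--geometric mean inequality for the eigenvalues,
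\begin{equation}
\sum_{k=1}^K\log(1+x_k)=\log\frac{\det\Sigma_{K+1}}{\lambda^d}\le G_K.
\label{eq:potential}
\end{equation}
The last two displays prove the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
\emph{Conditional means.} Let $c>0$, and let $X_k\in[0,c]$ be $\cM_k$-measurable. Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\E_k[e^{-X_k/c}]\le1-\frac{\E_k[X_k]}{2c}\le e^{-\E_k[X_k]/(2c)}.
\]
By successive conditioning, $\exp\bigl(\sum_k(\E_k[X_k]-2X_k)/(2c)\bigr)$ has mean at most one. Markov's inequality shows that, with probability at least $1-\delta$,
\begin{equation}
\sum_{k=1}^K\E_k[X_k]\le2\sum_{k=1}^KX_k+2c\log\frac1\delta.
\label{eq:conversion}
\end{equation}

\emph{Summation.} Take $X_k=Y_k$, $c=2B$, and $\delta=\delta_m$. With probability at least $1-\delta_{\rm cs}-\delta_m$, both $\cE$ and Eq.~\eqref{eq:conversion} hold. Lemmas~\ref{lem:shift} and~\ref{lem:excess} then give
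\begin{align}
\sum_{k=1}^K\bigl[\widetilde J_k-J(\pi_k)\bigr]
&\le\varepsilon KM_1+\frac{G_KM_1}{\alpha\varepsilon}+\frac{4G_KM_2}\alpha\nonumber\\
&\quad+\frac{4B}\alpha\log\frac1{\delta_m}=\mathsf R(K),
\label{eq:reward-sum}
\end{align}
because $\varepsilon K=G_K/(\alpha\varepsilon)=\sqrt{KG_K/\alpha}$. On $\cE$, the parameter $\theta^\star$ is feasible in Eq.~\eqref{eq:planner}, so $J^\star\le\widetilde J_k$ by Eq.~\eqref{eq:augmented}. Thus $\Regret(K)\le\mathsf R(K)$. The bound $2BK$ holds because every $J(\pi)$ lies in $[-B,B]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Let $\Lambda=1+G_K+2\log(1/\delta_{\rm cs})=\Ot(d)$. By Eq.~\eqref{eq:potential} and $\kappa\le1$, each of the three terms of $\beta_k$ is at most $\sqrt{\Lambda/\kappa}$. Consequently,
\[
M_1\sqrt{G_K}\le\Bigl(2B+\frac6\kappa\Bigr)\Lambda,\qquad
G_KM_2\le\Bigl(2B+\frac6\kappa\Bigr)C\Lambda.
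\]
The second bound uses that either $C\ge1$ or $M_2=0$. Substituting both into $\mathsf R(K)$ gives the rate.
\end{proof}

\section{Proofs for Unknown Transitions}
\label{app:unknown}

\subsection{Proof of Lemma~\ref{lem:transition}}

\begin{proof}
The pair $(\theta^\star,\PP^\star)$ is feasible for the joint planner, so Eq.~\eqref{eq:augmented} gives
\[
J^\star\le\widetilde J_k+\frac1\alpha\bigl(\E_k[f_k(\tau_k)]-\E_{\widetilde\PP_k,\pi_k}[f_k]\bigr).
\]
Let $\ell_h$ be the probability of the $h$th transition of $\tau_k$ under $\widetilde\PP_k$ divided by its probability under $\PP^\star$. Since $f_k\ge0$, discarding trajectories that are impossible under $\PP^\star$ gives $\E_{\widetilde\PP_k,\pi_k}[f_k]\ge\E_k[f_k(\tau_k)\prod_h\ell_h]$. Moreover,
\[
\prod_h\ell_h\ge\prod_h\bigl(1-(1-\ell_h)^+\bigr)\ge1-\sum_h(1-\ell_h)^+.
\]
As $f_k\le2B$, we obtain
\[
\E_k[f_k(\tau_k)]-\E_{\widetilde\PP_k,\pi_k}[f_k]\le2B\sum_{h=1}^H\E_k[(1-\ell_h)^+].
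\]
Given the history through $(s_{k,h},a_{k,h})$, the mean of $(1-\ell_h)^+$ is half the $L_1$ distance between the corresponding rows of $\PP^\star$ and $\widetilde\PP_k$. Both kernels lie in $\cP_k$, so this mean is at most $\min\{1,\rad_{k,h}(s_{k,h},a_{k,h})\}$. Summing over $h$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

\begin{proof}
The first two steps are standard~\cite{weissman2003,jaksch2010} and appear in~\cite{ni2026}.

\emph{Transition confidence.} Generate the successive next states at each $(h,s,a)$ from an i.i.d.\ list with law $p=\PP_h^\star(\cdot\mid s,a)$. Let $\widehat p_n$ be the empirical law of the first $n$ entries. Then $\|\widehat p_n-p\|_1=2\max_U(\widehat p_n(U)-p(U))$, where $U$ ranges over the $2^S$ sets of states. Hoeffding's inequality~\cite{hoeffding1963} bounds the probability of $\widehat p_n(U)-p(U)>y$ by $e^{-2ny^2}$ for $y>0$. Hence
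\[
\Pr\Bigl(\|\widehat p_n-p\|_1>\sqrt{2L_P/n}\Bigr)\le2^Se^{-L_P}\le\frac{\delta_P}{HSAK}.
\]
A union bound over $(h,s,a)$ and $n\le K$ shows that $\PP^\star\in\cP_k$ for all $k$ with probability at least $1-\delta_P$.

\emph{Visit counts.} A triple $(h,s,a)$ visited $n$ times contributes at most $1+\sum_{j=1}^{n-1}\sqrt{2L_P/j}\le1+2\sqrt{2L_Pn}$ to $\sum_k\Gamma_k$. There are $HSA$ triples and $HK$ visits, so Cauchy--Schwarz gives $\sum_k\Gamma_k\le HSA+2H\sqrt{2L_PSAK}$. By Eq.~\eqref{eq:conversion} with $X_k=\Gamma_k$ and $c=H$, we have $\sum_k\E_k[\Gamma_k]\le\mathsf{Tr}(K)$ with probability at least $1-\delta_t$.

\emph{Summation.} The derivation of Eq.~\eqref{eq:reward-sum} used only two properties of the planner: its output is determined before the episode, and $\widetilde\theta_k\in\cC_k$. It therefore applies to the joint planner. On the intersection of its event with the two events above, sum Lemma~\ref{lem:transition} over $k$ and add Eq.~\eqref{eq:reward-sum}. This gives $\Regret(K)\le\mathsf R(K)+(2B/\alpha)\mathsf{Tr}(K)$, and the bound $2BK$ holds as before.
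\end{proof}

\begin{thebibliography}{99}

\bibitem{christiano2017}
P.~F. Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei, ``Deep reinforcement learning from human preferences,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{ni2026}
X.~Ni and L.~Lai, ``Robust risk-sensitive reinforcement learning from corrupted human feedback,'' arXiv:2609.38938, 2026.

\bibitem{wang2023}
K.~Wang, N.~Kallus, and W.~Sun, ``Near-minimax-optimal risk-sensitive reinforcement learning with CVaR,'' in \emph{Proc. International Conference on Machine Learning}, 2023, arXiv:2302.03201.

\bibitem{chen2026}
Y.~Chen, ``Continuity-free near-minimax leading-order regret for CVaR-UCBVI,'' arXiv:2608.28960, 2026.

\bibitem{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol.~2, no.~3, pp.~21--41, 2000.

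\bibitem{pflug2000}
G.~C. Pflug, ``Some remarks on the value-at-risk and the conditional value-at-risk,'' in \emph{Probabilistic Constrained Optimization}. Kluwer, 2000, pp.~272--281.

\bibitem{scarf1958}
H.~Scarf, ``A min-max solution of an inventory problem,'' in \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958, pp.~201--209.

\bibitem{he2022}
J.~He, D.~Zhou, T.~Zhang, and Q.~Gu, ``Nearly optimal algorithms for linear contextual bandits with adversarial corruptions,'' in \emph{Advances in Neural Information Processing Systems}, 2022, arXiv:2205.06811.

\bibitem{di2025}
Q.~Di, J.~He, and Q.~Gu, ``Nearly optimal algorithms for contextual dueling bandits from adversarial feedback,'' in \emph{Proc. International Conference on Machine Learning}, 2025, arXiv:2404.10776.

\bibitem{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

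\bibitem{bauerle2011}
N.~B\"auerle and J.~Ott, ``Markov decision processes with average-value-at-risk criteria,'' \emph{Mathematical Methods of Operations Research}, vol.~74, no.~3, pp.~361--379, 2011.

\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{ville1939}
J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger, ``Inequalities for the $L_1$ deviation of the empirical distribution,'' Hewlett-Packard Laboratories, Tech. Rep. HPL-2003-97, 2003.

\bibitem{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{Journal of Machine Learning Research}, vol.~11, pp.~1563--1600, 2010.

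\end{thebibliography}

\end{document}
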